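# Locally Private Heavy Hitters at the Sharp Threshold in Near-Linear Time, at Every Fixed Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discovery of frequent items among $n$ users over a domain of size $k$, under $\varepsilon$-local differential privacy and a cap $A/k$ on the success rate of a reconstruction attack. We fix $\varepsilon$ and $A$, and assume that $L=\ln(k/\sqrt n)$ tends to infinity and is $o(n)$. We show that the smallest frequency at which an item can reliably be placed on a list of size $\sqrt n\,e^{o(L)}$ is asymptotically

$$\lambda=\sqrt{\frac{2L}{nI}},\qquad I=\max_{1\le a\le A}(a-1)(1-ae^{-\varepsilon}).$$

The lower bound covers fully interactive protocols. For every fixed $\delta>0$, our protocol **SieveResponse** (SR) lists any given item of frequency at least $(1+\delta)\lambda$ with probability $1-o(1)$. Each user sends one private-coin message of $\frac12\log_2n+O(\log L)$ bits, and the server runs in time $O(n)+\sqrt n\,\mathrm{polylog}\,k$.

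When $k$ exceeds a sufficiently large power of $n$, a variant based on residue number systems finds all such items at once and estimates their frequencies. It uses $\log_2n+O(\log L)$ bits and time $n\,\mathrm{polylog}\,k$. Among protocols in which all users apply the same private-coin randomizer, both message lengths are optimal up to $O(\log L)$ bits. Our randomizers come from a probabilistic construction and, once fixed, work for every dataset.

## 1 Introduction

Private telemetry is often used to discover popular strings, such as new words or web addresses. The possible values are far too many to enumerate, so the server must first find out which ones are frequent. In the local model, each user randomizes their own value. A randomizer $W$ satisfies $\varepsilon$-local differential privacy ($\varepsilon$-LDP) if $W(y\mid x)\le e^\varepsilon W(y\mid x')$ for all $x,x',y$.

Arcolezi (2025) evaluates such protocols by four criteria:

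1. **Utility:** the accuracy of the server's answer.
2. **Communication:** the length of a report.
3. **Server runtime:** the cost of decoding.
4. **Attackability:** the success rate of a data reconstruction attack (DRA).

That paper balances the four for frequency estimation with ModularSubsetSelection (MSS), and leaves heavy hitters as future work. We show that, for heavy hitters at a fixed privacy level, one protocol can approach the limits on all four together.

**Problem Statement.** User $i$ holds $x_i\in[k]=\{0,\dots,k-1\}$, and $f_x$ is the fraction of users holding $x$. The server must output a short list that contains the items whose frequency exceeds a threshold. Under a uniform prior, the best attack on one report succeeds with probability

$$\mathrm{DRA}=\frac1k\sum_y\max_xW(y\mid x).$$

We require $\mathrm{DRA}\le A/k$. For $A\ge e^\varepsilon$ this already follows from $\varepsilon$-LDP.

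Throughout, $\varepsilon>0$, $A>1$ and $\delta\in(0,\frac12)$ are fixed, $n\to\infty$, and

$$L=\ln(k/\sqrt n)\to\infty,\qquad L=o(n).\tag{1}$$

We write

$$I=\max_{1\le a\le A}(a-1)(1-ae^{-\varepsilon}),\qquad \lambda=\sqrt{\frac{2L}{nI}},\tag{2}$$

so that $n^{-1/2}\ll\lambda\ll1$. If $A\ge(e^\varepsilon+1)/2$, then $1/I$ is the familiar variance constant $4e^\varepsilon/(e^\varepsilon-1)^2$. All statements are for sufficiently large $n$. Implied constants, including the exponents in $\mathrm{polylog}\,k$, depend only on $\varepsilon$, $A$ and $\delta$.

| Protocol | Threshold | Bits | Server time | Shared coins |
|---|---|---|---|---|
| Bassily and Smith (2015) | $O(\sqrt{\log k/n})$ | $O(1)$ | $\mathrm{poly}(n,\log k)$ | yes |
| Bun, Nelson and Stemmer (2018) | $O(\sqrt{\log k/n})$ | $O(1)$ | $n\,\mathrm{polylog}\,k$ | yes |
| Acharya and Sun (2019) | $O(\sqrt{\log k/n})$ | $\log_2k+O(1)$ | $O(n+k\log k)$ | no |
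| **SR-List** | $(1+\delta)\lambda$ | $\frac12\log_2n+O(\log L)$ | $O(n)+\sqrt n\,\mathrm{polylog}\,k$ | no |
| **SR-Full** | $(1+\delta)\lambda$ | $\log_2n+O(\log L)$ | $n\,\mathrm{polylog}\,k$ | no |

*Table 1: Heavy-hitter protocols at fixed $\varepsilon$. The guarantee of SR-List is per item. That of SR-Full is simultaneous and needs $k\ge n^{C_0}$, for a constant $C_0=C_0(\varepsilon,A,\delta)$.*

**Related work.** For frequency estimation, leading constants are well understood. SubsetSelection (Wang et al. 2016; Ye and Barg 2018) has the smallest worst-case squared error among unbiased schemes (Park, Nam and Lee 2024; Pan 2026). PI-RAPPOR (Feldman and Talwar 2021), ProjectiveGeometryResponse (Feldman et al. 2022) and MSS aim at the same error with shorter reports. Used directly for heavy hitters, these oracles require a scan of the domain.

Efficient heavy-hitter protocols avoid the scan through hashing and codes (Bassily and Smith 2015; Bun, Nelson and Stemmer 2018), or by extending prefixes (Bassily et al. 2017; Wang, Li and Jha 2021). To our knowledge, none has been shown to attain the optimal leading constant. Acharya and Sun (2019) show that order-optimal protocols without shared coins need $\Omega(\min\{\log n,\log k\})$ bits.

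Our decoder uses prefix extension together with two ideas from group testing. Hashed prefixes appear in Price and Scarlett (2020) and, with worst-case guarantees, in Cheraghchi and Nakos (2020). Merging lists by filtering their product appears in Ngo, Porat and Rudra (2011). Related tree codes are used in multiple access (Amalladinne, Chamberland and Narayanan 2020). Our task is to combine these tools while losing only an arbitrarily small fraction of the information in the reports.

**Our Contributions.** For fixed $\varepsilon$, $A$ and $\delta$, and under (1), we prove the following.

- **Efficient protocols at the threshold.** SR-List and SR-Full have the guarantees in Table 1 (Theorems 1–4).
- **A matching converse.** No protocol with lists of size $\sqrt n\,e^{o(L)}$ reliably finds items of frequency $(1-\delta)\lambda$ (Theorem 5). This holds even with shared coins, interaction and unlimited computation. Formula (2) is therefore the exact trade-off between detection and attackability.
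- **The best maximum error.** For $k\ge n^{C_0}$, SR-Full attains the minimax $\ell_\infty$ error up to a factor $1+O(\delta)$ (Corollary 1).
- **Optimal report lengths.** If all users apply the same private-coin randomizer, listing needs $\frac12\log_2n-O(\log L)$ bits. For $k\ge n$, estimation needs $\log_2n-O(\log L)$ bits (Theorem 6).

**Comparison with ModularSubsetSelection.** As in MSS, each user samples one block and spends the whole privacy budget on it. MSS then inverts a linear system, so its block sizes must sum to about $k$ or more. SR uses each block to discard candidates. It only needs the information supplied by the blocks to sum to about $L$ nats, which makes the dependence on $k$ polylogarithmic. In exchange, SR does not give an unbiased estimate of every coordinate.

## 2 Preliminaries

**Protocols.** In a *plain* protocol, every user applies the same fixed randomizer once, using private coins.

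An *interactive* protocol may use public coins and any finite number of rounds over finite alphabets, and may query a user repeatedly. Its transcript $\pi$ includes the public coins and determines the output. It is $\varepsilon$-LDP if changing one input changes the probability of each transcript by a factor of at most $e^\varepsilon$. It has $\mathrm{DRA}\le A/k$ if, for each user $i$ and all inputs $x_{-i}$ of the others,

$$\sum_\pi\max_x\Pr[\pi\mid x_i=x,\ x_{-i}]\le A.$$

For plain protocols, these definitions agree with those of Section 1. Running times count operations on $O(\log n)$-bit words, and biased coin flips have unit cost.

**Residue number systems.** If $m_1,\dots,m_g$ are pairwise coprime, then $x\in[k]$ is determined by any set of residues $x\bmod m_i$ whose moduli have product at least $k$. The Chinese Remainder Theorem (CRT) recovers $x$ in polynomial time.

**Hashing.** Let $N\le2^s$ and let $Q$ be a power of two. There is an $N$-wise independent family of maps $\{0,1\}^s\to[Q]$ whose members are described by $N^{3/2}\mathrm{poly}(s,\log Q)$ random bits. A member can be evaluated in time $\mathrm{poly}(s,\log Q)$, given random access to its description. This is the construction of Siegel (2004), applied to the explicit lossless expanders of Guruswami, Umans and Vadhan (2009).

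**The base oracle.** We use PI-RAPPOR (Feldman and Talwar 2021). Put $\eta=\delta/50$. For $p\in(0,1)$ let

$$a_p=\frac{e^\varepsilon}{1+(e^\varepsilon-1)p},\qquad I_p=(a_p-1)(1-a_pe^{-\varepsilon})=\frac{p(a_p-1)^2}{1-p}.$$

The map $p\mapsto a_p$ is continuous with range $(1,e^\varepsilon)$. We can therefore fix a prime $r$ and a set $\Sigma\subset\mathbb F_r$ such that $p=|\Sigma|/r$ satisfies

$$a_p\le A,\qquad I_p\ge(1-\eta)I.$$

For $Q\ge2$, embed $[Q]$ in $\mathbb F_r^d$ with $r^d<rQ$. A pair $y=(u,c)\in\mathbb F_r^d\times\mathbb F_r$ *supports* $v$ if $\langle u,v\rangle+c\in\Sigma$. The randomizer $\mathsf O_Q(v)$ draws $y$ with weight $e^\varepsilon$ if $y$ supports $v$, and with weight $1$ otherwise. The *score* of $v$ in a report $y$ is

$$s_y(v)=\frac{\mathbf 1\{y\text{ supports }v\}-p}{p(a_p-1)}.$$

**Lemma 1 (Base oracle).**

*(a) $\mathsf O_Q$ is $\varepsilon$-LDP, has $O(Q)$ outputs, and satisfies $\sum_y\max_v\Pr[y\mid v]\le A$.*

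*(b) Scores are bounded by a constant. If $y\sim\mathsf O_Q(v)$, then $s_y(v)$ has mean $1$. For $v'\ne v$, the score $s_y(v')$ has mean $0$ and variance $1/I_p$.*

*(c) Given the number of times each report occurs, the total scores of all symbols can be computed in time $O(Q\log Q)$.*

*Proof.* Every output has probability $a_pr^{-d-1}$ or $e^{-\varepsilon}a_pr^{-d-1}$, which gives (a).

For uniform $y$, the events that $y$ supports $v$ and $v'$ are independent, each with probability $p$. Under $\mathsf O_Q(v)$ they therefore have probabilities $pa_p$ and $p$. This gives (b).

For (c) we use a dynamic program, as in Feldman et al. (2022). For $t=0,\dots,d$, keep a table indexed by $(v_1,\dots,v_t,u_{t+1},\dots,u_d,z)$. It counts the reports that have these last coordinates of $u$ and satisfy $c+\sum_{i\le t}u_iv_i=z$. Each entry of table $t$ is a sum of $r$ entries of table $t-1$. Table $d$ gives the support counts. ∎

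## 3 SieveResponse

Let $M$ be the power of two in $[\sqrt n,2\sqrt n)$, and let $N=\lceil4ML\rceil$.

**Definition 1 (Sieve).** A sieve consists of steps $j=1,\dots,\ell$. Step $j$ has:

- a *key* $z_j(x)$ for each $x\in[k]$;
- a *fan-out* $b_j$, which is a power of two;
- a *budget* $\beta_j\ge\ln(16b_j)$;
- a rule that forms a set $C_j$ of candidate keys from the survivor sets $S_1,\dots,S_{j-1}$ of the earlier steps.

We require $|C_j|\le b_jN$ whenever the earlier survivor sets have size at most $N$. We also require $\sum_j\beta_j\le(1+\delta)L$.

Set

$$Q_j=16b_jM,\qquad w_j=\frac{\beta_j}{(1+\delta)L},\qquad w_0=1-\sum_{j\ge1}w_j.$$

Step $j$ uses a fixed function $h_j$ from keys to $[Q_j]$, chosen in Lemma 2 below.

### 3.1 User-Side Obfuscation

**Algorithm 1: UserSideSR$(x)$**

1. Draw $j\in\{0,\dots,\ell\}$ with probability $w_j$.
2. If $j\ge1$, send $\bigl(j,\ \mathsf O_{Q_j}(h_j(z_j(x)))\bigr)$.
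3. If $j=0$ in SR-List, send a blank.
4. If $j=0$ in SR-Full, draw $q$ uniformly from the first $P=\lceil\sqrt n\log_2k\rceil$ primes and send $\bigl(0,\ q,\ \mathsf O_q(x\bmod q)\bigr)$.

**Theorem 1 (Privacy and attackability).** *Algorithm 1 is $\varepsilon$-LDP and has $\mathrm{DRA}\le A/k$.*

*Proof.* The indices $j$ and $q$ are independent of $x$. Given them, the report is either constant or the output of the base oracle on a function of $x$. Both claims follow from Lemma 1(a), the second by averaging over the indices. ∎

### 3.2 Server-Side Decoding

Let $U_j$ be the set of users who chose $j$. For $j=1,\dots,\ell$, the server computes the average score of every symbol in $[Q_j]$ over $U_j$. It lets $\Lambda_j$ be the $M$ symbols with the highest averages, breaking ties in a fixed way, and sets

$$S_j=\{z\in C_j:\ h_j(z)\in\Lambda_j\}.$$

The data may be chosen with knowledge of the functions $h_j$. We therefore bound the search for all possible sets $\Lambda_j$ at once.

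**Lemma 2 (The search stays small).** *Draw $h_1,\dots,h_\ell$ independently from $N$-wise independent families. With probability at least $1-e^{-\sqrt n}$, every choice of $M$-element sets $\Lambda_j\subset[Q_j]$ gives $|S_j|\le N$ for all $j$.*

*Proof.* Fix the sets $\Lambda_j$. The set $C_j$ depends only on $h_1,\dots,h_{j-1}$. If the earlier survivor sets have size at most $N$, then $|C_j|\le b_jN$. Any $N$ given candidates all survive with probability $(16b_j)^{-N}$. Hence step $j$ is the first to exceed $N$ with probability at most

$$\binom{b_jN}{N}(16b_j)^{-N}\le(e/16)^N\le e^{-N}.$$

Since $\sum_j\ln(16b_j)\le2L$, we have $\ell\le L$. For the same reason, the number of choices of the sets is

$$\prod_j\binom{Q_j}{M}\le\prod_j(16e\,b_j)^M\le e^{3ML}.$$

A union bound gives failure probability at most $Le^{3ML-N}\le Le^{-ML}\le e^{-\sqrt n}$. ∎

From now on we fix functions $h_j$ with this property. They are part of the description of the randomizer, so SR is a plain protocol. All further probabilities about SR are over the users' private coins.

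Put $\varphi=(1+\delta)\lambda$, and call $x$ *heavy* if $f_x\ge\varphi$. Say that step $j$ *keeps* $x$ if $h_j(z_j(x))\in\Lambda_j$. Say that $U_j$ is *fair* for $x$ if $|U_j|\ge(1-\eta)nw_j$ and at least a fraction $(1-\eta)\varphi$ of its users hold $x$.

**Lemma 3 (One step).** *There is $\kappa>0$, depending only on $\varepsilon,A,\delta$, such that the following hold for every heavy $x$ and every $j\ge1$.*

*(a) $U_j$ is fair for $x$ except with probability at most $3\exp(-\Omega(\beta_j\sqrt{n/L}))$.*

*(b) Condition on $U_0,\dots,U_\ell$. If $U_j$ is fair for $x$, then step $j$ keeps $x$ except with probability at most $3e^{-\kappa\beta_j}$. Under this conditioning, the sets $\Lambda_j$ are independent.*

*Proof.* (a) Fairness holds if $|U_j|$ is within a factor $1\pm\eta/3$ of $nw_j$ and at least $(1-\eta/3)nw_j\varphi$ holders of $x$ choose $j$. Both counts are binomial, and $nw_j\varphi=\beta_j\sqrt{2n/(IL)}$. Chernoff's bound gives the claim.

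(b) Independence holds because $\Lambda_j$ depends only on the reports of $U_j$. Let $n'=|U_j|$. By fairness and (2),

$$\tfrac12n'I\varphi^2\ge(1-\eta)(1+\delta)\beta_j.\tag{3}$$

We compare the average scores with $\theta=(1-2\eta)\varphi$.

The symbol $h_j(z_j(x))$ has expected average score at least $(1-\eta)\varphi$. By Hoeffding's inequality and (3), its average is below $\theta$ with probability at most $e^{-\kappa_1\beta_j}$, for a constant $\kappa_1>0$.

Call a symbol *light* if at most a fraction $\eta\varphi$ of $U_j$ feeds it to the oracle. The scores of a light symbol have average variance at most $1/I_p+O(\varphi)$. To reach $\theta$, their average must exceed its mean by at least $(1-3\eta)\varphi$. Since $\varphi\to0$, Bernstein's inequality bounds the probability of this by

$$\exp\Bigl(-(1-o(1))\tfrac12n'I_p(1-3\eta)^2\varphi^2\Bigr)\le e^{-(1+\delta/2)\beta_j}.$$

Here we used (3) and $(1-\eta)^2(1-3\eta)^2(1+\delta)\ge1+\delta-16\eta>1+\delta/2$.

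There are $Q_j\le Me^{\beta_j}$ symbols. By Markov's inequality, more than $M/2$ light symbols reach $\theta$ with probability at most $2e^{-\delta\beta_j/2}$. At most $1/(\eta\varphi)\le M/2$ symbols are not light.

Outside these two failure events, at most $M$ symbols reach $\theta$, and $h_j(z_j(x))$ is one of them. It therefore lies in $\Lambda_j$. Take $\kappa=\min\{\kappa_1,\delta/2\}$. ∎

### 3.3 Two Sieves

Both variants are built from *chains*. Suppose that an integer $y=y(x)$ lies in $[Mb^T]$. The chain for $y$ has $T$ steps, each with fan-out $b$ and budget $\ln(16b)$.

Its $i$-th key is the prefix $\lfloor y/b^{T-i}\rfloor$. Its candidates are the integers $bz+c$, where $c\in[b]$ and $z$ survived the previous step of the chain. At the first step, $z$ ranges over $[M]$. If every step keeps $x$, then $y(x)$ lies in the last survivor set.

A step thus learns $\ln b$ nats and pays $\ln b+\ln16$. The relative overhead vanishes as $b\to\infty$.

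**SR-List.** Let $b$ be the least power of two that is at least $L^{3/\kappa}$, and let $T=\lceil L/\ln b\rceil$. Then $Mb^T\ge k$. Use a single chain for $y=x$, and output its last survivor set intersected with $[k]$. The total budget is $T\ln(16b)=(1+o(1))L$, so Definition 1 is satisfied.

**SR-Full.** A single chain may fail too often for a union bound over all heavy items. Repeating it would lose a constant factor. We instead run several short chains on a redundant residue representation. Let

$$t=\lceil12/\kappa\rceil,\qquad g=\lceil t(1+2/\delta)\rceil,\qquad m_i=1+i\cdot g!\,\bigl\lceil k^{1/(g-t)}\bigr\rceil\quad(1\le i\le g).$$

The moduli are pairwise coprime. Indeed, a common prime factor of two of them would divide the difference of their indices, hence $g!$, whereas each is $1$ modulo $g!$. Any $g-t$ residues determine $x$, and $g/(g-t)\le1+\delta/2$.

1. *Chains.* Let $b$ be the least power of two that is at least $n^{1/4}L^{1/\kappa}$, and let $T=\lceil\ln m_g/\ln b\rceil$. For each $i$, use a chain for $x\bmod m_i$. Call its last survivor set $S_{\{i\}}$.

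2. *Merges.* For each $G\subset\{1,\dots,g\}$ with $2\le|G|\le g-t$, in order of increasing size, add one step with survivor set $S_G$. Its key is $(x\bmod m_i)_{i\in G}$, and its candidates are $S_{G\setminus\{i\}}\times S_{\{i\}}$ for $i=\max G$. Its fan-out $b_G$ is the least power of two that is at least $N$. Its budget is $\ln(16b_G)+(3/\kappa)\ln n$.

3. *Reconstruction.* Apply the CRT to every tuple in every $S_G$ with $|G|=g-t$. The solutions in $[k]$ form a list $\mathcal L$ of size at most $2^gN$.

4. *Estimation.* For $x\in\mathcal L$, let $\tilde f_x$ be the average of $s_y(x\bmod q)$ over the reports $(0,q,y)$. Output $H=\{x\in\mathcal L:\tilde f_x\ge\lambda\}$ with these estimates.

The last stage samples a modulus as MSS does. Its estimator is a private form of the residue sketch of Ganguly and Majumder (2007).

We have $\ln b=\Theta(\log n)$ and $\ln m_g=\ln k/(g-t)+O(1)$, and there are $O(1)$ merges. Hence

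$$\sum_j\beta_j\le(1+\delta/2+o(1))L+O(\log n).$$

If $k\ge n^{C_0}$ for a sufficiently large constant $C_0$, this is at most $(1+3\delta/4)L$. Definition 1 is then satisfied, and $w_0\ge\delta/8$.

## 4 Analysis of SieveResponse

We first bound the costs and prove the detection guarantees. We then prove the lower bounds.

### 4.1 Communication and Decoding Cost

**Theorem 2 (Costs).** *Assume (1). SR-List sends $\frac12\log_2n+O(\log L)$ bits per user and decodes in time $O(n)+\sqrt n\,\mathrm{polylog}\,k$. For $k\ge n^{C_0}$, SR-Full sends $\log_2n+O(\log L)$ bits and decodes in time $n\,\mathrm{polylog}\,k$.*

*In both variants, a user runs in time $\mathrm{polylog}\,k$, given random access to a fixed description of $n^{3/4}\mathrm{polylog}\,k$ bits.*

*Proof.* By Lemma 1(a), SR-List has $O(TbM)=\sqrt n\,L^{O(1)}$ possible reports. In SR-Full, the chains contribute $n^{3/4}L^{O(1)}$ reports and the merges contribute $O(NM)=O(nL)$. The estimation stage contributes $O(P^2\log P)=nL^{O(1)}$, because $\log k=O(L)$ in this case. Taking logarithms gives the report lengths.

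The server tallies the reports in one pass. By Lemma 1(c), it obtains all scores in time equal to the number of possible reports, up to a logarithmic factor. By Lemma 2, step $j$ hashes at most $b_jN$ candidates, each of $O(\log k)$ bits. These counts sum to $\sqrt n\,L^{O(1)}$ in SR-List and to $nL^{O(1)}$ in SR-Full. The estimation stage uses $|\mathcal L|P=O(nL^2)$ modular reductions and lookups.

A user computes at most one key and one hash value, or one residue. To sample $\mathsf O_Q(v)$, it suffices to draw $u$ uniformly and then draw the value of $\langle u,v\rangle+c$. The description consists of at most $L$ hash functions and, in SR-Full, the $P$ primes. ∎

### 4.2 Detection Guarantees

**Theorem 3 (SR-List).** *Assume (1). On every dataset, SR-List outputs $O(\sqrt n\,L)$ items. Each item of frequency at least $(1+\delta)\lambda$ is among them with probability at least $1-1/L$.*

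*Proof.* The size bound is Lemma 2. Since $n/L\to\infty$, Lemma 3 shows that a step fails to keep a given heavy item with probability at most $4b^{-\kappa}\le4L^{-3}$. There are at most $L$ steps. ∎

**Theorem 4 (SR-Full).** *Assume (1) and $k\ge n^{C_0}$, where $C_0=C_0(\varepsilon,A,\delta)$ is sufficiently large. On every dataset, the following hold together with probability at least $1-1/n$:*

- *$H$ contains every item of frequency at least $(1+\delta)\lambda$;*
- *$H$ contains no item of frequency below $(1-\delta)\lambda$;*
- *$|\tilde f_x-f_x|\le\delta\lambda$ for all $x\in H$.*

*Proof.* **All heavy items reach $\mathcal L$.** Every budget is at least $\frac14\ln n$, and $n/L\to\infty$. By Lemma 3(a), the sets $U_1,\dots,U_\ell$ are all fair for all heavy items, except with probability $O(n^{-2})$. Condition on such a partition of the users, and fix a heavy $x$.

By Lemma 3(b), a given chain has a step that does not keep $x$ with probability at most $3Tb^{-\kappa}\le3n^{-\kappa/4}$. The chains are independent. So more than $t$ of them fail with probability at most

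$$2^g(3n^{-\kappa/4})^{t+1}=O(n^{-3}).$$

By its larger budget, each merge step fails to keep $x$ with probability at most $3n^{-3}$.

Outside these events, there is a set $G$ of $g-t$ successful chains. By induction on $|G'|$, the tuple $(x\bmod m_i)_{i\in G'}$ lies in $S_{G'}$ for every nonempty $G'\subset G$. Hence $x\in\mathcal L$. There are at most $n$ heavy items, so $\mathcal L$ contains all of them except with probability $O(n^{-2})$.

**The estimates are accurate.** Let $f^0$ be the histogram of $U_0$. Apply Hoeffding's inequality to $|U_0|$ and to each of the at most $n$ items present in the data. Except with probability $O(n^{-2})$,

$$|U_0|\ge\delta n/16,\qquad\max_x|f^0_x-f_x|=O\bigl(\sqrt{\log n/n}\bigr).$$

Condition on a partition with these properties. Two distinct elements of $[k]$ agree modulo at most $\log_2k$ primes. By Lemma 1(b) and the choice of $P$, every fixed $x$ therefore satisfies

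$$f_x^0\le\mathbb E\tilde f_x\le f_x^0+n^{-1/2}.$$

Under the conditioning, $\mathcal L$ is independent of the reports of $U_0$, and $|\mathcal L|\le n^2$. Hoeffding's inequality and a union bound give

$$\max_{x\in\mathcal L}|\tilde f_x-f_x|=O\bigl(\sqrt{\log n/n}\bigr)$$

except with probability $O(n^{-2})$. The implied constant does not depend on $C_0$, so the error is at most $\delta\lambda$ once $C_0$ is large enough. The three claims now follow from the definition of $H$. ∎

### 4.3 The Optimal Threshold under a Bound on Reconstruction

The converse combines Fano's method with the Bhatia–Davis variance inequality. Interaction is handled by the standard product form of transcript probabilities.

**Theorem 5 (Converse).** *Assume (1). Consider interactive $\varepsilon$-LDP protocols with $\mathrm{DRA}\le A/k$ that output at most $\sqrt n\,e^{o(L)}$ items. For large $n$, there is a dataset with an item of frequency at least $(1-\delta)\lambda$ that is missed with probability at least $\delta/2$.*

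*Proof.* Let $m=\lfloor1/((1-\delta/2)\lambda)\rfloor$, so that $m\to\infty$. Draw $Z_1,\dots,Z_m$ independently and uniformly from $[k]$. Give each user the value $Z_j$ for an independent uniform index $j$.

For fixed $Z$, let $R$ be the law of the transcript. Let $R^{(j)}$ be its law when the users' indices are instead uniform on the $m-1$ indices other than $j$.

**Likelihood ratios.** Each message depends only on its sender's input, its sender's coins and the earlier transcript. Therefore

$$\Pr[\pi\mid x_1,\dots,x_n]=q_0(\pi)\prod_{i=1}^nq_i(\pi,x_i)$$

for some nonnegative functions $q_i$. By privacy, a transcript is possible either for all inputs or for none, and we discard the impossible ones. Define

$$u_{ij}(\pi)=\frac{q_i(\pi,Z_j)}{\frac1m\sum_lq_i(\pi,Z_l)},\qquad a_i(\pi)=\max_ju_{ij}(\pi).$$

The measure $u_{ij}R$ is the law of the transcript when user $i$ is given $Z_j$ and the other inputs stay random. Thus $\mathbb E_Ru_{ij}=1$. The DRA bound, averaged over the other inputs, gives $1\le\mathbb E_Ra_i\le A$.

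**The information from one user.** For fixed $i$ and $\pi$, the numbers $u_{ij}$ have average $1$. By privacy they lie in $[a_ie^{-\varepsilon},a_i]$. Averaging the inequality $(a_i-u_{ij})(u_{ij}-a_ie^{-\varepsilon})\ge0$ over $j$ gives

$$\frac1m\sum_j(u_{ij}-1)^2\le(a_i-1)(1-a_ie^{-\varepsilon}).$$

The right side is concave in $a_i$. By Jensen's inequality, its expectation is at most $I$.

**Removing one item.** The product form gives

$$\frac{R^{(j)}(\pi)}{R(\pi)}=\prod_{i=1}^n\Bigl(1-\frac{u_{ij}-1}{m-1}\Bigr).$$

The $u_{ij}$ are bounded by $e^\varepsilon$, and $-\ln(1-y)=y+(\frac12+o(1))y^2$ as $y\to0$. The linear terms have mean zero, so

$$\frac1m\sum_j\mathrm{KL}\bigl(R\,\|\,R^{(j)}\bigr)\le(1+o(1))\frac{nI}{2m^2}=\bigl((1-\delta/2)^2+o(1)\bigr)L.\tag{4}$$

**The probability of listing it.** Let $J$ be a uniform index, and let $\rho$ be the probability that $Z_J$ is listed under $R$. Under $R^{(J)}$ the transcript is independent of $Z_J$. In that case $Z_J$ is listed with probability at most $\sqrt n\,e^{o(L)}/k=e^{-(1-o(1))L}$.

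By data processing, $\rho(1-o(1))L-\ln2$ is at most the right side of (4). Hence $\rho\le(1-\delta/2)^2+o(1)$.

Since $n/m\to\infty$, the empirical frequency of $Z_J$ is at least $(1-\delta)\lambda$ with probability $1-o(1)$. So $Z_J$ has this frequency and is missed with probability at least $3\delta/4-o(1)$. Averaging over $Z$, $J$ and the inputs gives the required dataset and item. ∎

**Corollary 1 (Maximum error).** *Under the assumptions of Theorem 4, let $\hat f_x=\tilde f_x$ on $H$ and $\hat f_x=(1+\delta)\lambda/2$ elsewhere. Then $\|\hat f-f\|_\infty\le(1+\delta)\lambda/2$ with probability at least $1-1/n$.*

*No interactive $\varepsilon$-LDP protocol with $\mathrm{DRA}\le A/k$ achieves $\|\hat f-f\|_\infty\le(1-2\delta)\lambda/2$ with probability above $1-\delta/2$ on every dataset.*

*Proof.* On the event of Theorem 4, every item outside $H$ has frequency in $[0,(1+\delta)\lambda)$. This gives the upper bound.

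Suppose that an estimate has error at most $(1-2\delta)\lambda/2$. Then every item of frequency at least $(1-\delta)\lambda$ has estimate at least $\lambda/2$. Every item with such an estimate has frequency at least $\delta\lambda$. The $\lceil1/(\delta\lambda)\rceil$ largest estimates therefore include all items of frequency at least $(1-\delta)\lambda$, and Theorem 5 applies. ∎

**Remark 1 (The price of lower attackability).** Up to the rounding of subset sizes, the DRA formulas for SubsetSelection and MSS in Table 1 of Arcolezi (2025) both equal $(e^\varepsilon+1)/(2k)$. Suppose that we require a rate $1-\gamma$ times this value, where $0<\gamma<\tanh(\varepsilon/2)$. Then (2) gives

$$I=\sinh^2(\varepsilon/2)-\gamma^2\cosh^2(\varepsilon/2).$$

Every such reduction strictly raises the optimal threshold. For small $\gamma$, the relative increase is only of order $\gamma^2$.

### 4.4 Optimality of the Report Lengths

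Part (b) below adapts the quadratic lower bound for deterministic linear point-query sketches (see Nelson, Nguyen and Woodruff 2014).

**Theorem 6 (Report length).** *Assume (1), and consider plain protocols whose randomizer has $Y$ outputs.*

*(a) Suppose that, on every dataset, the protocol outputs $o(k)$ items and lists each item of frequency at least $2\lambda$ with probability at least $1/2$. Then $Y\ge1/(8\lambda)$, so reports need $\frac12\log_2n-O(\log L)$ bits.*

*(b) Suppose that $k\ge n$ and that, on every dataset, the protocol achieves $\|\hat f-f\|_\infty\le2\lambda$ with probability at least $2/3$. Then $Y\ge1/(50\lambda^2)$, so reports need $\log_2n-O(\log L)$ bits.*

*Proof.* View the randomizer as a $Y\times k$ matrix $W$ whose columns sum to one. If the inputs are independent with law $\nu$, then the law of the reports depends only on $W\nu$.

(a) Let $\nu_0$ be uniform on $[k]$. The polytope $\{\nu\ge0:W\nu=W\nu_0\}$ consists of probability vectors, and its vertices have at most $Y$ nonzero entries. Write $\nu_0$ as the mean of a random vertex $\nu$. Given $\nu$, draw the users' inputs and one further item $X$ independently from $\nu$.

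All vertices give the same law of reports, so $X$ is uniform and independent of the reports. Thus $X$ is listed with probability $o(1)$.

On the other hand, $\nu_X\ge1/(2Y)$ with probability at least $1/2$. If $Y<1/(8\lambda)$, then on this event $\nu_X>4\lambda$, and so $f_X\ge2\lambda$ with probability $1-o(1)$. Then $X$ is listed with probability at least $1/4-o(1)$, a contradiction.

(b) Suppose that $Y<1/(50\lambda^2)$, so that $2Y\le k$. Restrict $W$ to $2Y$ columns, and let $\Pi$ be the orthogonal projection onto its kernel. The trace of $\Pi$ is at least $Y$, so $\Pi_{xx}\ge1/2$ for some $x$.

The column $v$ of $\Pi$ indexed by $x$ has $v_x\ge1/2$ and $\|v\|_1\le\sqrt{2Y}$. Its entries sum to zero, because $Wv=0$. Normalizing its positive and negative parts gives distributions $\nu,\nu'$ with $W\nu=W\nu'$ and

$$\nu_x-\nu'_x\ge1/\sqrt{2Y}>5\lambda.$$

Under either distribution, $f_x$ is within $o(\lambda)$ of its mean with probability $1-o(1)$. Under their common law of reports, the events $|\hat f_x-\nu_x|<2.5\lambda$ and $|\hat f_x-\nu_x'|<2.5\lambda$ therefore each have probability at least $2/3-o(1)$. These events are disjoint, a contradiction. ∎

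## 5 Conclusion

At fixed privacy and attackability levels, and under (1), heavy hitters have a sharp detection threshold. One private-coin report per user and a near-linear decoder come within any fixed factor $1+\delta$ of it. Interaction, shared coins and unlimited computation do not improve its leading constant.

The results are asymptotic, and we have not evaluated SR experimentally. The exponents in the running time grow as $\delta\to0$, and the hash functions are sampled rather than explicit. We leave open an explicit construction and the case of growing $\varepsilon$. We also leave open efficient simultaneous recovery at the exact threshold when $k$ is a fixed power of $n$.
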